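\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{algorithm}{Algorithm}[section]
\numberwithin{equation}{section}
\renewcommand{\Pr}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Uniform Debiased Inference on Identified Sets:\\ A Sharp Block-Size Threshold for Subsampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Korobka and Semenova (2026) cover an identified set by a contour set of a cross-fitted moment-inequality criterion, with the level chosen by subsampling. They prove coverage for a fixed distribution and a fixed number of inequalities, and leave uniform coverage as a conjecture. We give a necessary and sufficient condition for their procedure, unchanged, to cover uniformly. The condition relates the block size to the tails of the moments, the first-stage errors and the variance of the binding moments. It requires no polynomial minorant, and for large enough blocks it requires no lower bound on any variance. In their wage-distribution example with a known first stage, blocks of size $N^{1/2+\varepsilon}$ give uniform coverage, while blocks of size $N^{1/2-\varepsilon}$ give worst-case coverage tending to zero. We also prove uniform coverage when the number of inequalities grows at an arbitrary rate within a class of bounded entropy, and exact pointwise coverage under fewer conditions.
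\end{abstract}

\section{Introduction}

Many questions about wage inequality concern the tails of the distribution. Wages are seen only for those who work, so the population distribution is bounded rather than identified \citep{BGIM}, and at a threshold far in the tail the bounds are estimated from rare events. The corresponding moments have small variances, and a fine grid of thresholds produces many such moments. An approximation derived for one distribution and a fixed number of moments can mislead on both counts.

This paper studies the confidence region of \citet{KS}, henceforth KS, who add a cross-fitted machine-learning first stage to the criterion-function method of \citet{CHT}. Their main result, Theorem~A.2, says that the region contains the identified set $\Theta_I$ with probability tending to $1-\tau$ under each fixed distribution. They conjecture that coverage is uniform once the minorant condition and the first-stage conditions hold uniformly. They also list a growing number of inequalities as an open problem.

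Our main result, Theorem~\ref{thm:sharp}, determines when coverage is uniform. Let $b$ be the block size, $c_N$ the preliminary contour level and $L$ the number of inequalities. Let $\bar s_N$ and $r_N$ bound the bias and the $L^2$ error that the first stage induces in the moments, whose envelope has $q>2$ bounded moments. Put
\begin{equation}\label{eq:scales}
\kappa_N:=\sqrt{\frac{b\,c_N}{LN}},\qquad
\delta_N:=b^{-1/2+1/q}+\sqrt N\,\bar s_N+r_N\sqrt{\log(1/r_N)} .
\end{equation}
Finally, let $\sigma_N\ge0$ be a lower bound, possibly zero, on the standard deviation of the binding moments at a single point of $\Theta_I$. For fixed $L$ and $\tau<1/2$, the region covers uniformly over the class that these quantities define if and only if
\begin{equation}\label{eq:threshold}
\frac{\kappa_N\vee\sigma_N}{\delta_N\log(1/\delta_N)}\longrightarrow\infty .
\end{equation}
This settles the conjecture. The two strengthenings proposed by KS do not suffice, and the minorant is not needed. If one binding moment has variance bounded away from zero, every block size that KS allow gives uniform coverage. Without such a bound, the blocks must be large.

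The reason that large blocks help is that the preliminary set extends beyond $\Theta_I$. KS choose $b$ so that this excess is asymptotically negligible. We show that it also keeps the square root of the critical value from falling below the order $\kappa_N$. Condition \eqref{eq:threshold} says that this is enough to absorb three things that the blocks cannot reproduce: rare observations, first-stage bias, and dependence across folds. Each of the three terms of $\delta_N$ is necessary, and so is the logarithm.

Two further results complete the analysis. Theorem~\ref{thm:many} gives uniform coverage when $L$ grows at any rate, provided the moments together form a class of bounded entropy. Theorem~\ref{thm:exact} shows that, when the population moments are continuous, the pointwise coverage result of KS holds without their minorant, majorant, limit-law, approximability and strict-monotonicity conditions. A single tuning therefore gives both uniform validity and pointwise exactness.

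The paper belongs to the literature on uniform inference under partial identification. \citet{AG} establish the uniform validity of subsampling for individual parameter values, and \citet{RS10}, the closest predecessor, give conditions for uniform coverage of the whole set; see also \citet{RS12}. We take from this work the observation that a slack inequality is less slack in a subsample. These papers have no machine-learning first stage, and their results on moment inequalities restrict the standardized moments, which excludes rare events. \citet{CCK19} and \citet{BBC} allow many inequalities, with a parameter value or a subvector as the target. \citet{AS} add a small constant to the critical value to deal with degeneracy, whereas nothing is added here. For statistics that minimize over the parameter, \citet{Loh} shows that uniform validity and pointwise exactness can be incompatible without a uniform minorant. No such conflict arises for coverage of the set.

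The proofs use the balanced blocks of KS and their comparison of feasible block statistics with independent infeasible ones. The Gaussian approximation follows the discretization strategy of \citet{CCK16} and rests on the central limit theorem of \citet{CCK17}. We combine these with classical truncation and Poissonization arguments, because the coupling of \citet{CCK16} contains terms larger than $\delta_N$. Our anti-concentration lemma is a variant, for non-centred processes, of the scale-free bounds of \citet{Vij}. That rare events can defeat inference on a mean goes back to \citet{BS}.

\paragraph{Structure of the paper.} Section~\ref{sec:setup} describes the model and the procedure. Section~\ref{sec:examples} recalls two wage examples, and Section~\ref{sec:formal} states what the theory gives for them. Appendix~\ref{app:theory} contains the three general theorems and Appendix~\ref{app:proofs} all proofs.

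\section{Setup}\label{sec:setup}

\subsection{Framework}

The data $Z_1,\dots,Z_N$ are i.i.d.\ with law $P$. A moment function $g(Z;\theta,\xi)\in\R^L$ depends on a target $\theta\in\Theta$ and on a nuisance $\xi$ with true value $\xi_0$. Write
\[
m(\theta):=\E\,g(Z;\theta,\xi_0),\qquad \Theta_I:=\{\theta\in\Theta:\ m_l(\theta)\le0\text{ for all }l\le L\}.
\]
We assume throughout that $\Theta_I$ is non-empty. For a vector $x$, $\|x\|_+$ is the Euclidean norm of its coordinatewise positive part, and $|x|_+:=L^{-1/2}\|x\|_+$. To set measurability aside, we assume that suprema over deterministic index sets can be computed along countable subsets, and that the statistics below are measurable.

A \emph{design} consists of $P$, $\Theta$, $g$, $\xi_0$ and a rule for estimating $\xi_0$. All of these, and $L$, may change with $N$ unless we say otherwise.

\subsection{The procedure}

The following is the confidence region in Algorithm~2.1 of KS. The number of folds $K\ge2$ is fixed and divides $N$ and $b$. Folds and blocks do not depend on the data.

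\begin{algorithm}[Confidence region]\label{alg}\leavevmode
\begin{enumerate}
\item Split the sample into $K$ equal folds. For $i$ in fold $k$, let $\hat\xi_i=\hat\xi^{(k)}$ be the estimate computed from the other folds.
\item Set $Q_N(\theta):=\|N^{-1}\sum_{i\le N}g(Z_i;\theta,\hat\xi_i)\|_+^2$ and $C_N(c):=\{\theta\in\Theta:NQ_N(\theta)\le c\}$.
\item Form $\lfloor N/b\rfloor$ disjoint blocks $\mathcal I_j$, each with $b/K$ observations from every fold, and compute
\[
\widehat{\mathcal T}_j:=\sup_{\theta\in C_N(c_N)}\Big\|b^{-1/2}\sum_{i\in\mathcal I_j}g(Z_i;\theta,\hat\xi_i)\Big\|_+^2 .
\]
\item Let $\hat c_\tau$ be the smallest number that is at least as large as a fraction $1-\tau$ of the $\widehat{\mathcal T}_j$. Report $C_N(\hat c_\tau)$.
\end{enumerate}
\end{algorithm}

We always assume that
\begin{equation}\label{eq:tuning}
b\to\infty,\qquad c_N/L\to\infty,\qquad \kappa_N\to0 .
\end{equation}
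For fixed $L$ these are the tuning conditions of KS. They imply $b/N\to0$.

\begin{definition}[Uniform coverage]
The region \emph{covers uniformly} over classes of designs $\mathcal P_N$ if
\[
\liminf_{N\to\infty}\ \inf_{\mathcal P_N}\ \Pr\big(\Theta_I\subseteq C_N(\hat c_\tau)\big)\ \ge\ 1-\tau .
\]
\end{definition}

\section{Examples}\label{sec:examples}

Both examples are versions, due to KS, of the bounds of \citet{BGIM}. We observe covariates $X$, an employment indicator $D$, and the log wage $W$ when $D=1$. The nuisance $\xi=(p,F^1)$ has true value $p_0(X)=\Pr(D=1\mid X)$ and $F_0^1(w\mid X)=\Pr(W\le w\mid D=1,X)$. Define the scores
\[
\phi_L(w):=F^1(w\mid X)+\frac{D\,(\one\{W\le w\}-F^1(w\mid X))}{p(X)},\qquad
\phi_U(w):=1-D\one\{W>w\}.
\]
Their means at $\xi_0$ are $F^{\rm lo}(w)\le F^{\rm up}(w)$. Under positive selection into work, these bound $\Pr(W\le w)$.

\subsection{The distribution function on a grid}

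For thresholds $w_1<\dots<w_S$, let $\Theta=[0,1]^S$. The $L=3S-1$ moments are
\begin{equation}\label{eq:grid}
\phi_L(w_j)-\theta_j,\qquad \theta_j-\phi_U(w_j),\qquad D\one\{w_{j-1}<W\le w_j\}-(\theta_j-\theta_{j-1}),
\end{equation}
the last for $j\ge2$. Variances vanish as a threshold moves into the upper tail or as the grid becomes finer.

\subsection{The interquantile range}

For fixed levels $0<\alpha_1<\alpha_2<1$, let $\Theta=\{\theta\in[\underline w,\bar w]^2:\theta_1\le\theta_2\}$. The five moments for the pair of quantiles are
\begin{equation}\label{eq:iqr}
\phi_L(\theta_j)-\alpha_j,\qquad \alpha_j-\phi_U(\theta_j)\quad(j=1,2),\qquad D\one\{\theta_1<W\le\theta_2\}-(\alpha_2-\alpha_1).
\end{equation}
They are discontinuous in $\theta$, and $\Theta_I$ may be non-convex.

\section{Formal results}\label{sec:formal}

This section specializes the theorems of Appendix~\ref{app:theory}. Throughout it, $\tau\in(0,1/2)$, and $w$ ranges over the grid in the first example and over $[\underline w,\bar w]$ in the second.

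\begin{assumption}[Overlap and convergence rates]\label{ass:ex}
There are a constant $\underline p\in(0,1)$ and sequences $g_N^p$, $g_N^F$ and $\phi_N\to0$, common to all designs, such that the following hold. The functions $p_0$ and $\hat p^{(k)}$ are at least $\underline p$. Each $\hat F^{1(k)}(w\mid x)$ lies in $[0,1]$ and is non-decreasing in $w$. With probability at least $1-\phi_N$, for all $k$,
\[
\|\hat p^{(k)}-p_0\|_{P,2}\le g_N^p,\qquad \sup_w\|\hat F^{1(k)}(w\mid\cdot)-F_0^1(w\mid\cdot)\|_{P,2}\le g_N^F .
\]
Moreover $e_N:=\sqrt N g_N^pg_N^F+g_N^p+g_N^F\to0$.
\end{assumption}

\subsection{Wage distribution under selection}

\begin{corollary}[Wage distribution]\label{cor:grid}
Consider the moments \eqref{eq:grid} and the class of all distributions and thresholds that satisfy Assumption~\ref{ass:ex}. Let $\varepsilon>0$.
\begin{enumerate}
\item[(1)] Suppose $e_N=O(N^{-\varepsilon})$, $c_N=L\log N$ and $b\asymp N/\log^2N$. Then the region covers uniformly, for any sequence of grid sizes $S=S_N$.
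\item[(2)] Suppose $S=1$, $c_N=\log N$, and the true nuisance is used. If $b\ge N^{1/2+\varepsilon}$, the region covers uniformly. If $b=o(\sqrt{N/\log N})$, its worst-case coverage probability tends to zero.
\end{enumerate}
\end{corollary}

Part (1) restricts neither the number of thresholds nor their position. In part (2), $\|m(\theta)\|_+$ equals the distance from $\theta$ to $\Theta_I$ and the first stage has no error. Both strengthenings in the conjecture of KS therefore hold, and coverage still fails.

\subsection{Interquantile range under selection}

\begin{corollary}[Interquantile range]\label{cor:iqr}
Consider the moments \eqref{eq:iqr} and the class of designs that satisfy Assumption~\ref{ass:ex}, in which $W$ has a continuous distribution on $[\underline w,\bar w]$ and $\Pr(D=0)\le\alpha_1$. For every tuning that satisfies \eqref{eq:tuning}, the region covers uniformly. Under each fixed distribution in the class, its coverage probability tends to $1-\tau$.
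\end{corollary}

Corollary~4.2 of KS gives pointwise coverage under upper and lower bounds on wage densities. Here coverage is uniform, and a density need not exist.

\section{Conclusion}

The block size plays no role in the pointwise limit of the subsampling region, but it decides whether the region covers uniformly. For a fixed number of inequalities, \eqref{eq:threshold} is the exact requirement. The choice $c_N=L\log N$, $b\asymp N/\log^2N$ meets it whenever $\sqrt N\bar s_N$ and $r_N$ decay polynomially, and remains valid for any number of inequalities.

Some questions remain. Our condition for growing $L$ is only sufficient. The results are asymptotic, and large blocks are few, so the best block size at a given $N$ must also account for the noise in the empirical quantile.

\appendix

\section{Asymptotic theory}\label{app:theory}

\subsection{Conditions}

Fix constants $q\in(2,\infty)$, $c_1>0$, $a\ge e$ and $v\ge1$. Call a class of functions $\mathcal F$ \emph{regular} if it has an envelope $F$ with $\|F\|_{P,q}\le c_1$ and its covering numbers satisfy
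\begin{equation}\label{eq:entropy}
\sup_{Q}\mathcal N\big(\epsilon\|F\|_{Q,2},\mathcal F,L^2(Q)\big)\le(a/\epsilon)^v,\qquad0<\epsilon\le1,
\end{equation}
where $Q$ ranges over finitely supported probability measures. Fix also non-negative sequences $\phi_N\to0$, $\bar s_N=o(N^{-1/2})$, $r_N\to0$ and $\sigma_N$. Then $\delta_N\to0$ in \eqref{eq:scales}, where the last term is zero if $r_N=0$.

The first two assumptions are implied, for fixed $L$, by Assumptions~A.3 and~A.4 of KS. Neyman orthogonality enters only through the bias bound.

\begin{assumption}[First stage]\label{ass:first}
There is a set $\Xi_N\ni\xi_0$ that contains all $K$ fold estimates with probability at least $1-\phi_N$. For all $\theta\in\Theta$, $l\le L$ and $\xi\in\Xi_N$, the difference $g_l(Z;\theta,\xi)-g_l(Z;\theta,\xi_0)$ has mean at most $\bar s_N$ in absolute value and $L^2(P)$ norm at most $r_N$.
\end{assumption}

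\begin{assumption}[Entropy]\label{ass:reg}
For each $\xi\in\Xi_N$, the class $\mathcal F_\xi:=\{g_l(\cdot;\theta,\xi):\theta\in\Theta,\ l\le L\}$ is regular.
\end{assumption}

\begin{assumption}[A nearby violation]\label{ass:viol}
Some $\theta^*\in\Theta$ has $N\|m(\theta^*)\|_+^2=c_N/4$.
\end{assumption}

\begin{assumption}[Variance at one point]\label{ass:var}
Some $\theta^\circ\in\Theta_I$ has
\[
L^{-1}\sum_{l:\,m_l(\theta^\circ)=0}\operatorname{Var}g_l(Z;\theta^\circ,\xi_0)\ge\sigma_N^2 .
\]
\end{assumption}

By the intermediate value theorem, Assumption~\ref{ass:viol} holds if $\Theta$ is connected, $m$ is continuous and $\sup_\Theta\|m\|_+^2\ge c_N/N$. It places no condition on how fast $m$ grows away from $\Theta_I$. Assumption~\ref{ass:var} is void when $\sigma_N=0$. Let $\mathcal P_N$ be the class of all designs with $L$ moments that satisfy the four assumptions.

\subsection{Uniform coverage}

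\begin{theorem}[Sharp threshold]\label{thm:sharp}
Let $L$ be fixed, let $\tau\in(0,1/2)$, and assume \eqref{eq:tuning}.
\begin{enumerate}
\item[(1)] If \eqref{eq:threshold} holds, the region covers uniformly over $\mathcal P_N$. If it holds with $\sigma_N$ in place of $\kappa_N\vee\sigma_N$, Assumption~\ref{ass:viol} can be dropped.
\item[(2)] Let $c_1\ge5$, $a\ge3$ and $\bar s_N\le r_N$. If \eqref{eq:threshold} fails, the region does not cover uniformly over $\mathcal P_N$. This remains true if we keep only designs in which $\Theta$ is a fixed interval, $g$ is Neyman-orthogonal and Lipschitz in $\theta$, and $|m(\theta)|_+=d(\theta,\Theta_I)$.
\end{enumerate}
\end{theorem}

The inequality $\bar s_N\le r_N$ is a normalization, since a mean is bounded by an $L^2$ norm. With $\sigma_N=0$ and a known nuisance, \eqref{eq:threshold} reads $\sqrt{N/c_N}\,\log b=o(b^{1-1/q})$. For any first stage allowed by Assumption~\ref{ass:first}, it can be met together with \eqref{eq:tuning} by letting $\kappa_N\to0$ slowly enough.

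\begin{theorem}[Many inequalities]\label{thm:many}
Let $L=L_N$ be arbitrary, let $\tau\in(0,1/2)$, and assume \eqref{eq:tuning}. Put $\alpha:=1/(120v^2)$. If $\kappa_N\vee\sigma_N\ge\delta_N^{\alpha}$ for all large $N$, the region covers uniformly over $\mathcal P_N$.
\end{theorem}

We have not optimized $\alpha$. Any positive exponent suffices when $\delta_N$ decays polynomially and $\kappa_N$ logarithmically.

\subsection{Precision and exact coverage}

Let $\G_N(\theta)$ be the empirical process of $g(\cdot;\theta,\xi_0)$ and $\G(\theta)$ the centred Gaussian process with the same covariance. Define
\[
\mathcal T:=\sup_{\theta\in\Theta_I}\ \sum_{l:\,m_l(\theta)=0}\max\{\G_l(\theta),0\}^2 .
\]

\begin{theorem}[Precision and exact coverage]\label{thm:exact}
Let $\tau\in(0,1)$, and assume \eqref{eq:tuning} and Assumptions~\ref{ass:first} and~\ref{ass:reg}.
\begin{enumerate}
\item[(1)] Uniformly over designs, and for any $L_N$, $\sup_{\theta\in C_N(\hat c_\tau)}|m(\theta)|_+=O_P(N^{-1/2})$.
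\item[(2)] Let $P$, $\Theta$, $g$ and $\xi_0$ be fixed. Suppose $\Theta$ is a compact metric space, $m$ is continuous, and $\G_N\Rightarrow\G$ in $\ell^\infty(\Theta)^L$, where $\G$ has continuous paths. If $\Pr(\mathcal T=0)<1-\tau$, then $\Pr(\Theta_I\subseteq C_N(\hat c_\tau))\to1-\tau$.
\end{enumerate}
\end{theorem}

Part (1) shows that large blocks do not slow the rate at which the region shrinks. Part (2) replaces Assumptions~A.1 and A.5--A.7 of KS, and their strict monotonicity condition, by continuity of $m$. That continuity holds in all their examples, and whenever $g$ is continuous in $\theta$.

\section{Proofs}\label{app:proofs}

\subsection{Auxiliary statements}

Uniform statements are proved along an arbitrary sequence of designs. Constants $C$ depend only on $(q,c_1,a,v,K)$, and on $L$ when $L$ is fixed. Put $d_n:=n^{-1/2+1/q}$. On any class of functions, $\G_n$ is the empirical process of $n$ observations, $\G$ is its Gaussian analogue, and $\|\cdot\|_\infty$ is the supremum over the class. The empirical process of block $j$ is $\G_{b,j}$.

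Up to a change of constants, \eqref{eq:entropy} is preserved by taking subclasses, bounded linear combinations of a fixed number of classes, and products with a fixed function. It also bounds covering numbers in $L^2(P)$. For a net in $L^2(P)$, $\pi$ denotes a map that sends each function to a nearest net point. We use the following published results.

\begin{enumerate}
\item[(F1)] Suppose \eqref{eq:entropy} holds and $\sup_f\|f\|_{P,2}\le s$. With $\ell:=\log(e+\|F\|_{P,2}/s)$,
\[
\E\|\G_n\|_\infty\le C\Big(s\sqrt\ell+n^{-1/2}\big\|\max_{i\le n}F(Z_i)\big\|_2\,\ell\Big),\qquad \E\|\G\|_\infty\le Cs\sqrt\ell .
\]
In particular both are at most $C\|F\|_{P,2}$. These are Corollary~5.1 of \citet{CCK14} and Dudley's inequality \citep[Corollary~2.2.8]{VW}.
\item[(F2)] Let $X_1,\dots,X_n$ be independent and centred in $\R^p$, with $n\ge4$ and $p\ge3$. Suppose that for some $B_0\ge1$ and all $i,j$, $n^{-1}\sum_i\E X_{ij}^2=1$, $n^{-1}\sum_i\E|X_{ij}|^{2+k}\le B_0^k$ for $k=1,2$, and $\E\exp(|X_{ij}|/B_0)\le2$. Then the probabilities of any rectangle under $n^{-1/2}\sum_iX_i$ and under its Gaussian analogue differ by at most $C(B_0^2\log^7(pn)/n)^{1/6}$ \citep[Proposition~2.1]{CCK17}.
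\item[(F3)] If $Y$ is centred Gaussian in $\R^p$ with variances at least $s^2$, then $\Pr(Y\le y+\epsilon)-\Pr(Y\le y)\le C\epsilon\sqrt{\log(3p)}/s$ for all $y$ and $\epsilon>0$. This is Nazarov's inequality \citep[Lemma~A.1]{CCK17}.
\item[(F4)] A sum of independent centred vectors $X_i\in\R^p$ can be coupled with its Gaussian analogue so that their distance exceeds $3w$ with probability at most $CB(1+|\log B|/p)$, where $B:=pw^{-3}\sum_i\E\|X_i\|^3$. This is Yurinskii's coupling \citep[Chapter~10]{Pollard}.
\item[(F5)] Gaussian measures are log-concave \citep{Borell}. Hence a continuous convex functional of $\G$ has a log-concave distribution function.
\item[(F6)] The total variation distance between the Binomial$(n,\varpi)$ and Poisson$(n\varpi)$ laws is at most $\varpi$ \citep{BH}.
\end{enumerate}

The first lemma bounds the effect of the first stage. For the full sample let
\[
R:=\sup_{\theta\in\Theta,\,l\le L}\Big|N^{-1/2}\sum_{i\le N}\big\{g_l(Z_i;\theta,\hat\xi_i)-g_l(Z_i;\theta,\xi_0)\big\}\Big|,
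\]
and let $R_j$ be the same quantity on block $j$, with $b$ in place of $N$.

\begin{lemma}[First-stage remainder]\label{lem:first}
Under Assumptions~\ref{ass:first} and~\ref{ass:reg}, for large $N$ and all $\epsilon>0$, both $\Pr(R>\epsilon)$ and $\Pr(R_j>\epsilon)$ are at most $\phi_N+C\delta_N/\epsilon$.
\end{lemma}

The next two lemmas need no lower bound on variances. For processes $X$ and $Y$ with a common index set, write $X\approx_{\epsilon,\gamma}Y$ if, for every function $y$ with values in $[-\infty,\infty]$,
\[
\Pr(X\le y)\le\Pr(Y\le y+\epsilon)+\gamma\quad\text{and}\quad\Pr(Y\le y)\le\Pr(X\le y+\epsilon)+\gamma .
\]
Here $X\le y$ means that the inequality holds at every index.

\begin{lemma}[Gaussian comparison]\label{lem:gauss}
On a regular class, $\G_n\approx_{C\gamma^{-5}d_n,\,\gamma}\G$ for every $\gamma\in(0,1/2)$ and $n\ge n_\gamma$, where $n_\gamma$ depends only on $\gamma$ and the regularity constants.
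\end{lemma}

\begin{lemma}[Anti-concentration]\label{lem:anti}
On a regular class, for every $\epsilon\in(0,1/e]$, $\rho>0$ and function $y\ge\rho$,
\[
\Pr(\G\le y+\epsilon)-\Pr(\G\le y-\epsilon)\le C\epsilon\big(1+\rho^{-1}\log(1/\epsilon)\big).
\]
\end{lemma}

The last lemma concerns the criterion. For $z\in\ell^\infty(\Theta)^L$ put
\[
S_n(z):=\sup_{\theta\in\Theta_I}|\sqrt n\,m(\theta)+z(\theta)|_+,\qquad \Psi_n(t):=\Pr(S_n(\G)\le t).
\]
The map $S_n$ is convex and $1$-Lipschitz in $\|\cdot\|_\infty$, whatever $L$ is. Since $m\le0$ on $\Theta_I$,
\begin{equation}\label{eq:mono}
S_N(z)\le S_b(z)\le\|z\|_\infty,\qquad\text{so that}\quad\Psi_b\le\Psi_N .
\end{equation}

\begin{lemma}[Distribution of the criterion]\label{lem:crit}
Let $\mathcal F_{\xi_0}$ be regular. Suppose either (i) $L$ is fixed and $\delta_N\log(1/\delta_N)=o(\rho_N)$, or (ii) $L$ is arbitrary and $\rho_N=\delta_N^{2\alpha}$. Then there is a sequence $\epsilon_N=o(\rho_N)$ with $\delta_N=o(\epsilon_N)$ such that, for $n\in\{b,N\}$,
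\[
\sup_{t\ge\rho_N}\ \sup_{|x|\le2\epsilon_N}\big|\Pr(S_n(\G_n)\le t+x)-\Psi_n(t)\big|\to0 .
\]
\end{lemma}

\subsection{Proofs of auxiliary lemmas}

The first two proofs partition the sample space by the size of the envelope. Given $n\ge3$ and an integer $J\ge0$, let $M_j:=2^{-j}n^{1/q}$ and
\[
H_0:=\{F>M_0\},\qquad H_j:=\{M_j<F\le M_{j-1}\}\ \ (1\le j\le J),\qquad H_{J+1}:=\{F\le M_J\}.
\]
For $j\ge1$ we have $F\one_{H_j}\le\sqrt nB_j$, where $B_j:=2^{1-j}d_n$. Hence
\[
\ell_j:=\log\big(e+\|F\one_{H_j}\|_{P,2}/B_j\big)\le\log\Big(e+\sqrt{nP(H_j)}\Big).
\]
Markov's inequality gives $nP(F>M_j)\le c_1^q2^{jq}$ and $PF^2\one_{H_0}\le c_1^qM_0^{2-q}$. Therefore
\begin{equation}\label{eq:layers}
\|F\one_{H_0}\|_{P,2}\le Cd_n,\qquad \ell_j\le Cj\ \ (1\le j\le J),\qquad \ell_{J+1}\le C\log n .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:first}]
We first show that a regular class with $\sup_f\|f\|_{P,2}\le r$, where $0<r\le1/e$, satisfies
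\begin{equation}\label{eq:maximal}
\E\|\G_n\|_\infty\le C\big(r\sqrt{\log(1/r)}+d_n\big).
\end{equation}
If $r\ge\sqrt{d_n}$, this follows from (F1), because $\|\max_iF(Z_i)\|_2\le c_1n^{1/q}$ and $d_n\log(1/r)\le r$. Otherwise $\log n\le C\log(1/r)$. Take $J=\lceil\log_2\log n\rceil$ and apply (F1) on each layer, with $s=r\vee B_j$ for $j\ge1$. By \eqref{eq:layers} and $B_{J+1}\le d_n/\log n$,
\[
\E\|\G_n\|_\infty\le Cd_n+C\sum_{j=1}^{J+1}\big(r\sqrt{\ell_j}+B_j\ell_j\big)\le C\big(d_n+rJ^{3/2}+r\sqrt{\log n}\big).
\]
This proves \eqref{eq:maximal}. The case $r=0$ follows by letting $r\downarrow0$.

Now condition on the data outside fold $k$, on the event $\hat\xi^{(k)}\in\Xi_N$. The differences $g_l(\cdot;\theta,\hat\xi^{(k)})-g_l(\cdot;\theta,\xi_0)$ form a regular class, with larger constants, of $L^2$ radius at most $r_N$. The $b/K$ or $N/K$ observations from fold $k$ are still i.i.d. By \eqref{eq:maximal} and the bias bound, their contribution to $R_j$ or $R$ has conditional mean at most $C\delta_N$. Summing over folds and applying Markov's inequality finishes the proof.
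\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
The relation $\approx$ depends only on the two laws and has four elementary properties. It is transitive, with errors that add. It holds if $\Pr(\|X-Y\|_\infty>\epsilon)\le\gamma$. By conditioning, it is preserved when an independent process is added to both sides. Finally, if it holds on a net, it holds for $X\circ\pi$ and $Y\circ\pi$, as one sees by replacing $y$ with $y'(f'):=\inf\{y(f):\pi f=f'\}$. It suffices to prove the lemma with probability error $C\gamma$.

\medskip\noindent\emph{Step 1: vectors.}
Let $X$ be a sum of $n$ i.i.d.\ centred vectors in $\R^p$ with entries bounded by $B$, and let $Y$ be its Gaussian analogue. With $x:=\log(3p)/\gamma$, we claim that $X\approx_{CBx^5,\gamma}Y$.

Put $\nu:=\lceil C_0x^8\rceil$. Call coordinate $j$ large if its variance $s_j^2$ is at least $\nu B^2$, and small otherwise. If there is a large coordinate, then $n\ge\nu$, and we can divide the summands into $\nu$ groups of size at most $2n/\nu$. Multiply each large coordinate of each group sum by $\sqrt\nu/s_j$. The result has variance at most $2$ and is a sum of independent terms bounded by $1$, and its variance averages to $1$ over the groups. By Bernstein's inequality, (F2) applies to these $\nu$ vectors with an absolute constant $B_0$; we repeat coordinates if there are fewer than three. The error on the large coordinates is thus at most $C(\log^7(3p\nu)/\nu)^{1/6}$, which is at most $\gamma/2$ for a large absolute constant $C_0$.

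By Bernstein's inequality and a union bound, all small coordinates of $X$ lie in $[-\epsilon/2,\epsilon/2]$ with probability at least $1-\gamma/4$, where $\epsilon=CB(\sqrt{\nu x}+x)\le C'Bx^5$. The same is true of $Y$. If $y_j<-\epsilon/2$ for some small $j$, then $\Pr(X\le y)\le\gamma/4$. Otherwise $y_j+\epsilon\ge\epsilon/2$ for all small $j$, and
\[
\Pr(X\le y)\le\Pr(Y_j\le y_j\text{ for all large }j)+\gamma/2\le\Pr(Y\le y+\epsilon)+3\gamma/4 .
\]
Exchanging $X$ and $Y$ proves the claim.

\medskip\noindent\emph{Step 2: one layer.}
Centring preserves regularity up to constants, so assume $Pf=0$ for all $f$. Take $J=\lfloor q^{-2}\log_2n\rfloor$. Then $\ell_j\le Cj$ also for $j=J+1$. For $j\ge1$, the class $\{f\one_{H_j}\}$ has a $B_j$-net of size $p$ with $\log(3p)\le C\ell_j$. By (F1), passing to the net changes $\G_n$ and $\G$ by at most $CB_j\ell_j$ in expected supremum. Apply Markov's inequality and Step~1 with $\gamma_j:=\gamma/(j+1)^2$. This gives, on $\{f\one_{H_j}\}$,
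\begin{equation}\label{eq:onelayer}
\G_n\approx_{\epsilon_j,3\gamma_j}\G,\qquad \epsilon_j:=C2^{-j}(j+1)^{15}\gamma^{-5}d_n .
\end{equation}
The same relation holds for $j=0$, because both processes then have expected supremum at most $Cd_n$.

\medskip\noindent\emph{Step 3: making the layers independent.}
Let $H:=\{F>M_J\}$ and $\varpi:=P(H)\le Cn^{1/q-1}$. Then $\sqrt\varpi\le Cd_n$, and $\varpi\le\gamma$ for large $n$. Generate $Z_i$ from three independent draws: $\chi_i\sim\text{Bernoulli}(\varpi)$, a draw from $P(\cdot\mid H)$ that is used if $\chi_i=1$, and a draw $Z_i^c$ from $P(\cdot\mid H^c)$ that is used otherwise. In the process $\G_n(f\one_{H^c})$, replace the $\chi_i$ by independent copies $\chi_i'$. Its law is unchanged, and it becomes independent of the observations in $H$. The change is $n^{-1/2}\sum_i(\chi_i-\chi_i')f(Z_i^c)$, whose expected supremum is at most $C\sqrt\varpi$ by (F1).

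By (F6), the point process of the observations in $H$ is within $\varpi$ in total variation of a Poisson process with intensity $nP$ on $H$. The restrictions of that Poisson process to $H_0,\dots,H_J$ are independent. By (F6) again, the $j$th restriction is within $P(H_j)$ of the point process of $n$ i.i.d.\ observations restricted to $H_j$. Thus, for independent copies $\G_n^j$ of $\G_n$,
\[
(\G_nf)_f\ \approx_{Cd_n/\gamma,\,3\gamma}\ \Big(\sum_{j=0}^{J+1}\G_n^j(f\one_{H_j})\Big)_f .
\]

\medskip\noindent\emph{Step 4: summation.}
Use \eqref{eq:onelayer} to replace the $\G_n^j$, one at a time, by independent copies $\G^j$ of $\G$. The errors sum to at most $C\gamma^{-5}d_n$ and $C\gamma$. Then add $\sum_jV_jP(f\one_{H_j})$, with independent standard normal $V_j$. Since $Pf\one_{H^c}=-Pf\one_H$, this term has expected supremum at most $2PF\one_H\le C\sqrt\varpi\le Cd_n$. The resulting Gaussian process has covariance $\sum_jP(ff'\one_{H_j})=Pff'$, so it has the law of $\G$.
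\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:anti}]
The bound is trivial unless $\rho\ge4\epsilon$. Take an $\epsilon^3$-net, of size $p$ with $\log(3p)\le C\log(1/\epsilon)$. By (F1), $\Pr(\|\G-\G\circ\pi\|_\infty>\epsilon)\le C\epsilon$. Let $Y$ be the restriction of $\G$ to the net, and let $y'\ge\rho$ be as in the previous proof. It remains to bound $\Pr(Y\le y'+2\epsilon)-\Pr(Y\le y'-2\epsilon)$.

Put $s:=\rho/\sqrt{8\log(p/\epsilon)}$. The probability that some coordinate with variance below $s^2$ exceeds $\rho/2$ is at most $p\exp(-\rho^2/(8s^2))=\epsilon$. Since $y'-2\epsilon\ge\rho/2$, these coordinates can be discarded at a cost of $\epsilon$. For the others, (F3) gives the bound $C\epsilon\sqrt{\log(3p)}/s\le C\epsilon\log(1/\epsilon)/\rho$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:crit}]
We drop the subscript $N$ from $\delta_N$, $\rho_N$ and $\epsilon_N$. Note that $d_n\le\delta$.

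\medskip\noindent\emph{Case (i).}
Choose $\epsilon\to0$ with $\delta=o(\epsilon)$ and $\epsilon\log(1/\epsilon)=o(\rho)$. Because $L$ is fixed, the class
\[
\mathcal H:=\{L^{-1/2}u'g(\cdot;\theta,\xi_0):\ \theta\in\Theta_I,\ u\ge0,\ \|u\|\le1\}
\]
is regular up to constants. The event $S_n(\G_n)\le t$ is the event that $\G_n\le y$ on $\mathcal H$, where $y(h):=t-\sqrt nPh\ge t$. The same holds for $\G$. By Lemma~\ref{lem:gauss}, with $\gamma\to0$ slowly,
\begin{equation}\label{eq:levy}
\Psi_n(t-\epsilon)-o(1)\le\Pr(S_n(\G_n)\le t)\le\Psi_n(t+\epsilon)+o(1)\quad\text{uniformly in }t.
\end{equation}
By Lemma~\ref{lem:anti},
\begin{equation}\label{eq:flat}
\sup_{t\ge\rho}\{\Psi_n(t+3\epsilon)-\Psi_n(t-3\epsilon)\}\to0 .
\end{equation}
These two statements give the conclusion.

\medskip\noindent\emph{Case (ii).}
Put $w:=\delta^{1/(3v+4)}$ and $\epsilon:=\sqrt w$. Since $v\ge1$,
\begin{equation}\label{eq:exponent}
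\epsilon\rho^{-2v-2}\le\delta^{1/(14v)-1/(15v)}\to0 .
\end{equation}
We verify \eqref{eq:levy} and \eqref{eq:flat} again. Take a $w$-net of $\mathcal F_{\xi_0}$, of size $p\le Cw^{-v}$, and replace each $f$ by $(\pi f)\one\{F\le n^{1/q}\}$. By (F1) and \eqref{eq:layers}, this changes $\G_n$ and $\G$ by $o_P(\epsilon)$ in $\|\cdot\|_\infty$. Apply (F4) to the $p$ truncated functions. Here $\sum_i\E\|X_i\|^3\le Cp^{3/2}d_n$, so $B\le C\delta w^{-5v/2-3}\to0$. As $S_n$ is $1$-Lipschitz and $w=o(\epsilon)$, \eqref{eq:levy} follows.

Next we bound a small-ball probability. Take a $\rho^2$-net, of size $p\le C\rho^{-2v}$. Let $\G'$ be the conditional mean of $\G$ given its values on the net. Then $\G-\G'$ is independent of $\G'$, and $\E\|\G-\G'\|_\infty\le2\E\|\G-\G\circ\pi\|_\infty\le\rho/8$ for large $N$. Each $\G'f$ is a linear form, with coefficient norm at most $c_1$, in the same $p$ or fewer independent standard normal variables. With $V$ standard normal, it follows from \eqref{eq:mono} that
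\[
\Psi_n(\rho/2)\ge\Pr(\|\G\|_\infty\le\rho/2)\ge\tfrac12\Pr\Big(|V|\le\frac{\rho}{4c_1\sqrt p}\Big)^p\ge\exp(-C\rho^{-2v-1}).
\]
By (F5), $\log\Psi_n$ is concave, and it is non-positive. Its slope on $[3\rho/4,\infty)$ is therefore at most $C\rho^{-2v-2}$. Increments of $\Psi_n$ are no larger than those of $\log\Psi_n$, so \eqref{eq:exponent} gives \eqref{eq:flat}.
\end{proof}

\subsection{Proofs of the main results}

Write
\[
\hat S:=\sup_{\theta\in\Theta_I}\sqrt{NQ_N(\theta)/L},\qquad \hat t_j:=\sqrt{\widehat{\mathcal T}_j/L},\qquad \hat t:=\sqrt{\hat c_\tau/L}.
\]
Coverage is the event $\hat S\le\hat t$. By (F1) and Lemma~\ref{lem:first},
\begin{equation}\label{eq:global}
\sup_{\theta\in\Theta}\Big|\sqrt{NQ_N(\theta)/L}-\sqrt N|m(\theta)|_+\Big|\le\|\G_N\|_\infty+R=O_P(1).
\end{equation}
Since $c_N/L\to\infty$, with probability approaching one
\begin{equation}\label{eq:prelim}
\{\theta:\sqrt b\,|m(\theta)|_+\le\kappa_N/2\}\ \subseteq\ C_N(c_N)\ \subseteq\ \{\theta:\sqrt b\,|m(\theta)|_+\le2\kappa_N\}.
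\end{equation}
The set on the left contains $\Theta_I$, and also $\theta^*$ under Assumption~\ref{ass:viol}. On this event, for all $j$,
\begin{equation}\label{eq:bracket}
S_b(\G_{b,j})-R_j\ \le\ \hat t_j\ \le\ 2\kappa_N+\|\G_{b,j}\|_\infty+R_j .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(1) and Theorem~\ref{thm:many}]
For the former take $\rho_N:=\{(\kappa_N\vee\sigma_N)\,\delta_N\log(1/\delta_N)\}^{1/2}$, and for the latter take $\rho_N:=\delta_N^{2\alpha}$. In both cases $\rho_N=o(\kappa_N\vee\sigma_N)$ and Lemma~\ref{lem:crit} applies. Let $\epsilon_N$ be the sequence it provides. Whenever we distinguish cases, we argue along subsequences.

\medskip\noindent\emph{Step 1: lower bounds on the critical value.}
Let $U_j$ be the same function of the data of each block $j$. Suppose that, with probability approaching one, $\hat t_j\ge U_j-R_j$ for all $j$. Then for any deterministic $t_N$,
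\begin{equation}\label{eq:principle}
\limsup_N\Pr(U_1\le t_N+\epsilon_N)<1-\tau\quad\Longrightarrow\quad\Pr(\hat t>t_N)\to1 .
\end{equation}
Indeed, $\hat t_j\le t_N$ requires $U_j\le t_N+\epsilon_N$ or $R_j>\epsilon_N$. The fraction of blocks of the first kind is within $o_P(1)$ of its mean, because the $U_j$ are i.i.d.\ and $N/b\to\infty$. The fraction of the second kind has mean $o(1)$ by Lemma~\ref{lem:first}.

\medskip\noindent\emph{Step 2: $\Pr(\hat t>\rho_N)\to1$.}
Suppose first that $\rho_N=o(\kappa_N)$. Let $u$ be the unit vector in the direction of the positive part of $m(\theta^*)$, and put $h:=L^{-1/2}u'g(\cdot;\theta^*,\xi_0)$. Then $|h|\le F$ and $\sqrt bPh=\kappa_N/2$. By \eqref{eq:prelim} we may take $U_j=\kappa_N/2+\G_{b,j}h$. Apply Lemma~\ref{lem:gauss} to the single function $h$. Since $d_b=o(\kappa_N)$, for large $N$
\[
\Pr(U_1\le\rho_N+\epsilon_N)\le\Pr(\G_bh\le-\kappa_N/4)\le\Pr(\G h\le-\kappa_N/8)+o(1)\le\tfrac12+o(1).
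\]
As $\tau<1/2$, \eqref{eq:principle} applies.

Suppose next that $\rho_N=o(\sigma_N)$. Let $V$ collect the variables $L^{-1/2}\G_l(\theta^\circ)$ with $m_l(\theta^\circ)=0$, so that $S_b(\G)\ge\|V\|_+$. The eigenvalues $\lambda_i$ of its covariance matrix sum to at least $\sigma_N^2$. Because $V$ is symmetric and $\|V\|^2=\|V\|_+^2+\|{-V}\|_+^2$,
\[
2\Psi_b(\rho_N)-1\le\Pr(\|V\|^2\le2\rho_N^2)\le e\,\E\exp\Big(-\frac{\|V\|^2}{2\rho_N^2}\Big)
=e\prod_i\Big(1+\frac{\lambda_i}{\rho_N^2}\Big)^{-1/2}\le\frac{e\rho_N}{\sigma_N}.
\]
By Lemma~\ref{lem:crit} and \eqref{eq:bracket}, \eqref{eq:principle} applies with $U_j=S_b(\G_{b,j})$. This case does not use $\theta^*$. The second sentence of Theorem~\ref{thm:sharp}(1) therefore follows by defining $\rho_N$ with $\sigma_N$ alone.

\medskip\noindent\emph{Step 3: coverage.}
Fix $\gamma\in(0,1-\tau)$ and let $t_N:=\inf\{t\ge\rho_N:\Psi_N(t)\ge1-\tau-\gamma\}$. By Lemmas~\ref{lem:first} and~\ref{lem:crit} and the right-continuity of $\Psi_N$,
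\[
\Pr(\hat S\le t_N)\ge\Pr(S_N(\G_N)\le t_N-\epsilon_N)-o(1)\ge1-\tau-\gamma-o(1).
\]
It remains to show that $\Pr(\hat t>t_N)\to1$. If $t_N=\rho_N$, this is Step~2. Otherwise $t':=\rho_N\vee(t_N-\epsilon_N)$ lies in $[\rho_N,t_N)$, so Lemma~\ref{lem:crit} and \eqref{eq:mono} give
\[
\Pr(S_b(\G_b)\le t_N+\epsilon_N)\le\Psi_b(t')+o(1)\le\Psi_N(t')+o(1)\le1-\tau-\gamma+o(1).
\]
Now \eqref{eq:principle} applies with $U_j=S_b(\G_{b,j})$. Letting $\gamma\downarrow0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(2)]
Write $\delta=\delta_N$. Pass to a subsequence along which $\kappa_N\vee\sigma_N\le A\delta\log(1/\delta)$ for a constant $A\ge1$, and along which a given one of the three terms of $\delta$ is at least $\delta/3$. We construct a statistic whose size is of order $\delta\log(1/\delta)$ but whose fluctuations are of order $\delta$. We then perturb it by an amount of order $\delta$ that the blocks miss.

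\medskip\noindent\emph{Step 1: the design.}
Let $\Phi$ be the standard normal distribution function. Fix $z>1$ with $\Phi(z)>1-\tau$, and put $D:=4Az$,
\[
p:=\lceil\delta^{-1/4}\rceil,\quad \beta:=\sqrt{2\log p},\quad s:=D\delta\beta,\quad \mu:=s\,\Phi^{-1}(1-1/p),\quad t(x):=\mu+D\delta x .
\]
Then $\mu\sim D\delta\beta^2\sim(D/2)\delta\log(1/\delta)$. For fixed $x$ and large $N$, it follows that $\kappa_N\vee\sigma_N\le\mu/z<t(x)$.

Let $Z=(W_0,\dots,W_p,Y)$ have independent coordinates, where the $W_\nu$ are standard normal, $\E Y=0$ and $\|Y\|_{P,q}\le2$. The nuisance is $\xi=(\xi_*,\xi_1,\dots,\xi_p)\in[-1,1]^{p+1}$, with true value zero. Let $\Theta=[-3,1]$. All $L$ moments equal the piecewise linear function of $\theta$ that takes the value $(\mu/z)W_0$ at $-3$, the value $0$ at $0$, the value $1$ at $1$, and the values
\begin{equation}\label{eq:nodes}
s(1+\xi_\nu)W_\nu+Y+\xi_*^2,\qquad\nu=1,\dots,p,
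\end{equation}
at $p$ equally spaced nodes running from $-2$ to $-1$.

Here $\Theta_I=[-3,0]$ and $|m(\theta)|_+=d(\theta,\Theta_I)$. The mean depends on $\xi$ only through $\xi_*^2$, so $g$ is Neyman-orthogonal. Both the absolute value and the Lipschitz constant of each moment are at most
\[
F:=2+|Y|+(\mu/z)|W_0|+4ps\max_{\nu\ge1}|W_\nu|,\qquad\text{and}\quad\|F\|_{P,q}\le4+o(1).
\]
Thus Assumption~\ref{ass:reg} holds with $(c_1,a,v)=(5,3,1)$. Assumption~\ref{ass:viol} holds by continuity, and Assumption~\ref{ass:var} holds at $\theta^\circ=-3$.

\medskip\noindent\emph{Step 2: a bound on coverage.}
Let $\hat M$ be the largest value of $N^{-1/2}\sum_ig_1(Z_i;\theta,\hat\xi_i)$ over the $p$ nodes in \eqref{eq:nodes}, and let $M:=s\max_{\nu\ge1}\G_NW_\nu$. Define $\hat M_j$ and $M_j$ likewise on block $j$. Then
\[
\hat S=\max\{0,(\mu/z)\G_NW_0,\hat M\},\qquad \hat t_j\le\max\{\kappa_N,(\mu/z)\G_{b,j}W_0,\hat M_j\}.
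\]
By the Gumbel limit for normal maxima, $\Pr(M\le t(x))=\Pr(M_j\le t(x))\to\Lambda(x):=\exp(-e^{-x})$. For small $\lambda\ge0$, define $x_\lambda$ by
\[
(1-\lambda)\Phi(z)\Lambda(x_\lambda)=1-\tau .
\]
Since $\Lambda(x_0)>1/2$, we have $x_0>0$.

In each of the three cases below, the first stage does not use $W_0$. In each case we also find i.i.d.\ events $E_j$, determined by the values of $Y$ in block $j$, with $\Pr(E_j)\ge1-\lambda$ and
\begin{equation}\label{eq:blind}
\max_j\Pr\big(E_j\cap\{M_j\le t(x)<\hat M_j\}\big)\to0\qquad\text{for every }x.
\end{equation}
The fraction of blocks with $\hat t_j\le t(x)$ is then at least $(1-\lambda)\Phi(z)\Lambda(x)-o_P(1)$. So for every $x>x_\lambda$ we have $\Pr(\hat t\le t(x))\to1$, and
\begin{equation}\label{eq:cover}
\limsup\Pr(\hat S\le\hat t)\le\Phi(z)\limsup\Pr(\hat M\le t(x)).
\end{equation}

\medskip\noindent\emph{Step 3: rare observations.}
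Suppose $d_b\ge\delta/3$. Use the true nuisance, and let
\[
Y:=(\delta/3)\sqrt b\,\lambda^{-1/q}(\chi-\lambda/b),\qquad\chi\sim\text{Bernoulli}(\lambda/b),
\]
for a small fixed $\lambda>0$. Then $\|Y\|_{P,q}\le2\delta/(3d_b)\le2$. Let $E_j$ be the event that $\chi=0$ throughout block $j$. On it $\hat M_j\le M_j$, which gives \eqref{eq:blind}.

In the full sample $\hat M=M+\G_NY$. Since $N/b\to\infty$, $\G_NY/(D\delta)$ converges in law to $\omega V$, where $V$ is standard normal and $\omega:=\lambda^{1/2-1/q}/(3D)$. Letting $x\downarrow x_\lambda$ in \eqref{eq:cover} bounds the limiting coverage by
\[
\Phi(z)\,\E\Lambda(x_\lambda-\omega V)=\frac{1-\tau}{1-\lambda}+\frac{\Phi(z)\Lambda''(x_\lambda)}2\,\omega^2+O(\omega^3).
\]
As $\lambda\downarrow0$, we have $\lambda=o(\omega^2)$ and $\Lambda''(x_\lambda)\to\Lambda''(x_0)$, which is negative because $x_0>0$. The bound is therefore below $1-\tau$ for small $\lambda$.

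\medskip\noindent\emph{Step 4: first-stage bias.}
In this step and the next, $Y=0$, $\lambda=0$ and $E_j$ is the sure event. Suppose $\sqrt N\bar s_N\ge\delta/3$. Take $\hat\xi_*^2=\delta/(3\sqrt N)$ and $\hat\xi_\nu=0$ in every fold. Assumption~\ref{ass:first} holds because $\hat\xi_*^2\le\bar s_N\le r_N$. We have $\hat M_j=M_j+(\delta/3)\sqrt{b/N}=M_j+o(\delta)$, which gives \eqref{eq:blind}, while $\hat M=M+\delta/3$. By \eqref{eq:cover}, the limiting coverage is at most $\Phi(z)\Lambda(x_0-1/(3D))<1-\tau$.

\medskip\noindent\emph{Step 5: dependence across folds.}
Suppose $r_N\sqrt{\log(1/r_N)}\ge\delta/3$. Let $O_\nu^{(k)}$ be the sum of $W_\nu$ outside fold $k$, scaled to have unit variance. Take $\hat\xi_*^{(k)}=0$ and
\[
\hat\xi_\nu^{(k)}:=\eta\,\one\{O_\nu^{(k)}>\beta/2\},\qquad\eta:=\frac1{6D\beta^2}.
\]
On $\Xi_N=\{0\}\times[0,\eta]^p$ the bias is zero and the $L^2$ error is at most $r:=s\eta=\delta/(6\beta)$. Since $r\sqrt{\log(1/r)}\sim\sqrt2\,\delta/6<\delta/3$, we have $r\le r_N$ for large $N$. So Assumption~\ref{ass:first} holds.

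Let $\nu^*$ attain $M$, so that $\G_NW_{\nu^*}/\beta\to1$ in probability. The residuals $O_\nu^{(k)}-\sqrt{1-1/K}\,\G_NW_\nu$ are $N(0,1/K)$ and independent of $\nu^*$. Since $\sqrt{1-1/K}>1/2$, with probability approaching one $\hat\xi^{(k)}_{\nu^*}=\eta$ for all $k$. On that event
\[
\hat M\ge(1+\eta)M=M+\delta/6+o_P(\delta).
\]

To check \eqref{eq:blind}, fix a block. With probability approaching one, all $pK$ standardized sums of the $W_\nu$ over the folds of the block are at most $2\beta$ in absolute value. The first stage then moves each node value by at most $2\sqrt Ks\eta\beta\le\sqrt K\delta$. So $M_j\le t(x)<\hat M_j$ requires an index $\nu$ with
\[
t(x)-\sqrt K\delta<s\,\G_{b,j}W_\nu\le t(x)\qquad\text{and}\qquad\max_kO_\nu^{(k)}>\beta/2 .
\]
By the Gumbel limit, the expected number of $\nu$ with the first property is $O(1)$. The correlation between $O_\nu^{(k)}$ and $\G_{b,j}W_\nu$ is at most $\sqrt{b/N}\to0$. Given any value of $\G_{b,j}W_\nu$ with the first property, $O_\nu^{(k)}$ is thus normal with mean $o(\beta)$ and variance at most one, and the second property has conditional probability $o(1)$. This proves \eqref{eq:blind}. By \eqref{eq:cover}, the limiting coverage is at most $\Phi(z)\Lambda(x_0-1/(6D))<1-\tau$.
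\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\emph{Part (1).} If $\hat t>x$, more than a fraction $\tau$ of the $\hat t_j$ exceed $x$. By \eqref{eq:bracket} and Markov's inequality,
\[
\Pr(\hat t>x)\le\tau^{-1}\max_j\Pr(2\kappa_N+\|\G_{b,j}\|_\infty+R_j>x)+o(1).
\]
Hence $\hat t=O_P(1)$, and \eqref{eq:global} gives the claim.

\medskip\noindent\emph{Part (2).} We extend a device from the proof of Lemma~B.5 of KS by enlarging the parameter set as well as the set of binding moments. For $\eta\ge0$ let
\[
\psi_\eta(z):=\sup_{\theta:\,|m(\theta)|_+\le\eta}\Big|\big(z_l(\theta)\one\{m_l(\theta)\ge-\eta\}\big)_{l\le L}\Big|_+ .
\]
Each $\psi_\eta$ is $1$-Lipschitz, and $\mathcal T=L\psi_0(\G)^2$. For continuous $z$, $\psi_\eta(z)\downarrow\psi_0(z)$ as $\eta\downarrow0$. To see this, take approximate maximizers along a sequence $\eta\downarrow0$, and pass to a subsequence on which they converge and the set of retained coordinates is constant. By continuity of $m$, the limit point lies in $\Theta_I$ and the retained coordinates bind there.

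On the event \eqref{eq:prelim}, for fixed $\eta>0$ and large $N$,
\[
\psi_0(\G_{b,j})-R_j\le\hat t_j\le\psi_\eta(\G_{b,j})+2\kappa_N+R_j\qquad\text{whenever }\|\G_{b,j}\|_\infty\le\eta\sqrt b .
\]
For the upper bound, removing the positive part of $\sqrt b\,m$ costs at most $2\kappa_N$, and coordinates with $m_l<-\eta$ contribute nothing. Similarly, $\psi_0(\G_N)-R\le\hat S\le\psi_\eta(\G_N)+R$ whenever $\|\G_N\|_\infty\le\eta\sqrt N$.

Let $\Psi$ be the distribution function of $\psi_0(\G)$. This variable is a supremum of $\G$ over a subclass of $\mathcal H$, so $\Psi$ is continuous on $(0,\infty)$ by Lemma~\ref{lem:anti}. Apply weak convergence and the law of large numbers across blocks to the bounds above, treating the $R_j$ as in \eqref{eq:principle}, and let $\eta\downarrow0$. For each $t>0$, this shows that $\Pr(\hat S\le t)\to\Psi(t)$, and that the fraction of blocks with $\hat t_j\le t$ tends to $\Psi(t)$ in probability.

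Since $\Psi(0)<1-\tau$, for small $\gamma>0$ there are $0<t_1<t_2$ with $\Psi(t_1)=1-\tau-\gamma$ and $\Psi(t_2)=1-\tau+\gamma$. With probability approaching one, $\hat t\in[t_1,t_2]$. The coverage probability is therefore within $\gamma+o(1)$ of $1-\tau$.
\end{proof}

\subsection{Verification for the examples}

In both examples, let $\Xi_N$ consist of the nuisance values that obey the bounds in Assumption~\ref{ass:ex}. As KS observe, iterated expectations give
\[
\E\phi_L(w)-F^{\rm lo}(w)=\E\big[(F^1-F_0^1)(w\mid X)\,(p-p_0)(X)/p(X)\big],
\]
and $\phi_L$ is Lipschitz in $(p,F^1)$. So Assumption~\ref{ass:first} holds with $\sqrt N\bar s_N+r_N=O(e_N)$.

The families $\{F^1(w\mid\cdot)\}_w$ and $\{D\one\{W\le w\}\}_w$ are totally ordered, so they are VC-subgraph classes of index at most two. Each moment is a bounded constant plus at most two members of these families, multiplied by fixed bounded functions. Hence Assumption~\ref{ass:reg} holds for every $q$, with constants that depend only on $\underline p$ \citep[Theorem~2.6.7]{VW}. In particular they do not depend on $S$.

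\begin{proof}[Proof of Corollary~\ref{cor:grid}]
The point $(F^{\rm up}(w_j))_{j\le S}$ lies in $\Theta_I$. Since $F^{\rm up}-F^{\rm lo}\le1-\underline p$, we have $(F^{\rm lo})^2+(1-F^{\rm up})^2\ge\underline p^2/2$ at every threshold. So at one of the corners $(0,\dots,0)$ and $(1,\dots,1)$, $\|m\|_+^2\ge S\underline p^2/4\ge L\underline p^2/12$. As $c_N/(LN)\to0$, Assumption~\ref{ass:viol} holds for large $N$. We take $\sigma_N=0$.

In part (1), $\delta_N$ decays polynomially and $\kappa_N\asymp(\log N)^{-1/2}$, so Theorem~\ref{thm:many} applies. In part (2), $\delta_N=d_b$ with $q$ arbitrary. If $b\ge N^{1/2+\varepsilon}$, then \eqref{eq:threshold} holds for large $q$, and Theorem~\ref{thm:sharp}(1) applies.

Now let $b=o(\sqrt{N/\log N})$. Take $X$ constant, $D\sim\text{Bernoulli}(\underline p)$ independent of $W$, and $\Pr(W>w_1)=\varpi:=\sqrt{\log N/N}$. Then $b\varpi\to0$, $N\varpi\to\infty$ and $\kappa_N\le\sqrt b\,\varpi$. With $\chi:=D\one\{W>w_1\}$,
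\[
\phi_L=1-\varpi+(D\varpi-\chi)/\underline p,\qquad\phi_U=1-\chi,\qquad\Theta_I=[1-\varpi,\ 1-\underline p\varpi].
\]
In a fraction $1-o_P(1)$ of the blocks, $\chi=0$ throughout. On those blocks $\|\G_{b,j}\|_\infty\le\sqrt b\,\varpi/\underline p$. By \eqref{eq:bracket}, $\hat t=O_P(\sqrt b\,\varpi)=o_P(\sqrt\varpi)$.

In the full sample, the scaled upper moment at the right end of $\Theta_I$ is $\G_N\chi$. The scaled lower moment at the left end is $(\varpi\G_ND-\G_N\chi)/\underline p$. Hence $\sqrt2\,\hat S\ge|\G_N\chi|-O_P(\varpi)$. Since $\G_N\chi/(\underline p\varpi)^{1/2}$ is asymptotically standard normal, $\Pr(\hat S\le\hat t)\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iqr}]
The function $F^{\rm up}$ is continuous and rises from $\Pr(D=0)\le\alpha_1$ to $1$. So there is $\theta^\circ\in\Theta$ with $F^{\rm up}(\theta_j^\circ)=\alpha_j$ for $j=1,2$, and it lies in $\Theta_I$ because $F^{\rm lo}\le F^{\rm up}$. The moment $\alpha_1-\phi_U(\theta_1^\circ)$ binds and has variance $\alpha_1(1-\alpha_1)$. Thus $\sigma_N$ can be taken to be a positive constant, and Theorem~\ref{thm:sharp}(1) gives uniform coverage.

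Fix a distribution in the class. For $w<w'$,
\[
\E|F_0^1(w'\mid X)-F_0^1(w\mid X)|\le\Pr(w<W\le w')/\underline p .
\]
Together with the continuity of the law of $W$, this makes $\theta\mapsto g(\cdot;\theta,\xi_0)$ continuous in $L^2(P)$. Hence $m$ is continuous. A regular class is Donsker \citep[Theorem~2.5.2]{VW}, and the limit process is continuous in the $L^2(P)$ semimetric, so it is continuous in $\theta$. The binding moment above gives $\Pr(\mathcal T=0)\le1/2<1-\tau$. Theorem~\ref{thm:exact}(2) now applies.
\end{proof}

\end{document}
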